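# A Short Proof of the Cubic Bound for Bicriteria Global Minimum Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the global minimum cut problem in an undirected $n$-node graph with two nonnegative edge cost functions. Its *parametric complexity* is the number of linear segments of the minimum cut value along the convex combinations of the two costs. Aissi, Mahjoub, McCormick and Queyranne proved that this number is $O(n^3)$, and Karger gave a simpler proof by interleaving random contractions. We give a short deterministic proof that uses neither contraction nor probability: sorted by their first cost, the optimal cuts fall into $O(n)$ groups of near-minimum cuts. A refinement of the argument lowers the parametric complexity to $O(n^2)$ and bounds the number of non-dominated points by $O(n^4)$.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $n\ge 2$ nodes, and let $c^1,c^2:E\to\mathbb R_+$ be two nonnegative cost functions, or *criteria*. A *cut* is a set $X$ with $\emptyset\ne X\subsetneq V$, which we identify with its complement. We write $\delta(X)$ for the set of edges leaving $X$, and $c(X)$ for the total cost of these edges under a cost function $c$. A cut $X$ is *Pareto optimal* if no cut is at least as cheap in both criteria and cheaper in one. Its point $(c^1(X),c^2(X))$ is then *non-dominated*.

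For $\mu\in[0,1]$, put $c_\mu=\mu c^1+(1-\mu)c^2$ and $f(\mu)=\min_X c_\mu(X)$. The function $f$ is concave and piecewise linear, and the number of its maximal linear segments is the *parametric complexity*. A cut is *supported* if it minimizes $c_\mu$ for some $\mu\in(0,1)$. Supported cuts are Pareto optimal.

With a single criterion and minimum cut cost $\lambda>0$, few cuts are close to the minimum. Nagamochi, Nishimura and Ibaraki [13] showed that at most $\binom n2$ cuts cost less than $\frac43\lambda$. Bounds for larger factors are due to Henzinger and Williamson [8], Karger [9], and Cong and Xu [7].

The parametric complexity of minimum $s$–$t$ cut can be superpolynomial [6]. For global cuts, Mulmuley [12] obtained a weakly polynomial bound, and Armon and Zwick [3] computed the non-dominated points in pseudo-polynomial time. Aissi, Mahjoub, McCormick and Queyranne [1, Theorem 1] proved the bound $O(n^3)$, assuming that $f$ is positive. Their proof combines a deterministic contraction procedure, a randomized one, and a case analysis. Their journal paper [2] works with geometric subdivisions and near-minimum cuts, and gives $O(n^3\log n)$ supported cuts and $O(n^5\log n)$ Pareto optimal cuts. Beideman, Chandrasekaran and Xu [5] reduced the latter bound to $O(n^5)$.

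The simplest earlier proof of the cubic bound that we know is Karger's [10]. It bounds the probability that a minimum cut survives random contraction. It then realizes the contraction runs for all multipliers at once, as interleavings of one random edge order per criterion, and counts the outcomes of these interleavings. His argument applies to any fixed number of criteria, whereas ours is for two.

In this paper we replace the random process and its coupling by two observations. Supported cuts with nearly the same first cost are near-minimum for a common multiplier. A sequence of cuts whose positive costs keep doubling has at most $n-1$ terms. The plan of covering the optimal cuts by families of near-minimum cuts comes from [1,2,12], and lengths of geometrically growing sequences of costs are a familiar tool in the analysis of Newton's method [14]. Our contribution is to group the cuts by their own first cost, which makes both the size and the number of the groups immediate.

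Section 2 contains the whole proof of the cubic bound. Its only outside ingredient is the Sauer–Shelah lemma on set systems. Section 3, which is not needed for that proof, gives the bounds $O(n^2)$ and $O(n^4)$. To our knowledge these are new.

## 2 Parametric Complexity for Two Criteria

Call a cut $X$ *positive* if $c^1(X)>0$ and $c^2(X)>0$, and let $\mathcal S$ be the set of positive supported cuts. Each segment of $f$ lies on the line $\mu\mapsto c_\mu(X)$ of a supported cut $X$, and different segments lie on different lines. The Pareto optimal cuts with $c^1(X)=0$ all have the same point, and so do those with $c^2(X)=0$. Hence the parametric complexity is at most $|\mathcal S|+2$.

**Theorem 1** *For any two nonnegative cost functions, $|\mathcal S|\le 3(n-1)\binom n2$. In particular, the parametric complexity of the global minimum cut problem is $O(n^3)$.*

The proof uses two known facts about a single graph, both of which we prove. The first is folklore.

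**Lemma 1** *If each of the sets $\delta(Z_1),\dots,\delta(Z_p)$ contains an edge that lies in none of the earlier ones, then $p\le n-1$.*

*Proof.* Delete these edge sets from $G$ in turn. Each deletion separates the ends of an edge that was still present, so it increases the number of components. □

The second is the bound of [13]. We derive it from a standard cut inequality (see [11, §6]). The counting parallels that of Bandelt and Dress [4] for weakly compatible splits. We use the Sauer–Shelah lemma [15,16] in the following form: *if a family of subsets of an $m$-element set has more than $1+m+\binom m2$ members, then there is a three-element set $T$ such that every subset of $T$ is the intersection of $T$ with a member of the family.*

**Lemma 2** *If the minimum cut cost $\lambda$ for nonnegative costs $c$ is positive, then at most $\binom n2$ cuts cost less than $\frac43\lambda$.*

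*Proof.* Suppose there are more. Represent each by its side avoiding a fixed node $r$, and add the empty set. This gives more than $1+\binom n2=1+(n-1)+\binom{n-1}2$ subsets of $V\setminus\{r\}$. So there are nodes $u,v,w$, and cuts $A,B,C$ of cost less than $\frac43\lambda$, that meet $\{u,v,w\}$ in $\{v,w\}$, $\{u,w\}$ and $\{u,v\}$, respectively.

Label each node by its vector of memberships in $A,B,C$. Let $U_1,\dots,U_4$ be the sets of nodes labeled $000$, $011$, $101$, $110$. They contain $r,u,v,w$, respectively, so they are four disjoint cuts. An edge leaving one $U_i$ has ends with different labels, and an edge joining two of the $U_i$ has ends whose labels differ in two places. Comparing edge by edge gives the contradiction
$$4\lambda\le c(U_1)+c(U_2)+c(U_3)+c(U_4)\le c(A)+c(B)+c(C)<4\lambda. \qquad\square$$

*Proof (of Theorem 1).* Partition $\mathcal S$ greedily into groups $\mathcal S_1,\dots,\mathcal S_s$. At step $j$, let $X_j$ be a remaining cut of least $c^1$-cost, and let $\mathcal S_j$ consist of all remaining cuts $Y$ with $c^1(Y)<\frac43c^1(X_j)$.

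*Each group has at most $\binom n2$ cuts.* Let $X_j$ be optimal for $\mu\in(0,1)$, and let $Y\in\mathcal S_j$. Since $c^1(Y)\ge c^1(X_j)$ and $Y$ is Pareto optimal, we have $c^2(Y)\le c^2(X_j)$. Hence $c_\mu(Y)<\frac43c_\mu(X_j)=\frac43f(\mu)$, and Lemma 2 applies to $c_\mu$.

*There are at most $3(n-1)$ groups.* We have $c^1(X_{j+1})\ge\frac43c^1(X_j)>0$ and $(\frac43)^3>2$. So each cut in the sequence $X_1,X_4,X_7,\dots$ has larger $c^1$-cost than all its predecessors in that sequence together. It therefore cuts an edge that none of them cuts, and Lemma 1 gives $\lceil s/3\rceil\le n-1$. □

*Remark.* The hypothesis of [1, Theorem 1] says that $f>0$ on $[0,1]$, that is, every cut is positive. Theorem 1 does not need it. Under that hypothesis, at most $2\binom n2$ cuts are optimal at $\mu=0$ or $\mu=1$, by Lemma 2. So the number of all cuts that are optimal for some $\mu\in[0,1]$, ties included, is also $O(n^3)$.

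## 3 Extensions

### 3.1 A Quadratic Bound

The proof above charges $\binom n2$ to every group. With a more careful choice of groups, most of them can be charged much less.

**Theorem 2** *For any two nonnegative cost functions, $|\mathcal S|\le\frac{32}{3}(n-1)^2$. In particular, the parametric complexity of the global minimum cut problem is $O(n^2)$.*

The *atoms* of a family of cuts are the maximal node sets that no cut of the family splits. The next lemma forms groups that have only $O(n)$ atoms in total.

**Lemma 3** *Let $q>1$, and let $\mathcal P$ be a family of positive Pareto optimal cuts. Then $\mathcal P$ can be partitioned into groups $\mathcal P_1,\dots,\mathcal P_s$, with centers $X_j\in\mathcal P_j$, such that*

1. *$c^i(Y)<q\,c^i(X_j)$ for all $Y\in\mathcal P_j$ and $i=1,2$;*
2. *the numbers $n_j$ of atoms of the groups satisfy $\sum_j n_j\le\frac{4q^2}{q-1}(n-1)$.*

*Proof.* At step $j$, let $X_j$ be a remaining cut that maximizes the product $c^1(X_j)\,c^2(X_j)$. Let $\mathcal P_j$ consist of all remaining cuts that satisfy the two inequalities in (1). A later center costs at least $q$ times as much as $X_j$ in some criterion. Its product is no larger, so it costs at most $1/q$ times as much in the other. Thus any two centers differ by a factor of at least $q$ in each criterion.

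Let $F_j=\bigcup_{Y\in\mathcal P_j}\delta(Y)$, which is the set of edges joining different atoms of $\mathcal P_j$. Define the edge costs
$$w_j=\frac{c^1}{c^1(X_j)}+\frac{c^2}{c^2(X_j)}.$$
No cut is cheaper than $X_j$ in both criteria, so every cut has $w_j$-cost at least $1$. Each of the $n_j\ge2$ atoms is a cut, and summing over them gives
$$n_j\le 2w_j(F_j)=2\sum_{i=1}^2\frac{c^i(F_j)}{c^i(X_j)}. \tag{$*$}$$

Fix $i$, and renumber the groups so that $a_j=c^i(X_j)$ increases with $j$. Then $a_l\le q^{\,l-j}a_j$ for $l\le j$. Scan the cuts of $\mathcal P_1$, then those of $\mathcal P_2$, and so on. Keep a cut if it cuts an edge that no previously kept cut does. If $m_l$ cuts are kept from $\mathcal P_l$, then $\sum_l m_l\le n-1$ by Lemma 1. Every edge of $F_j$ is cut by a cut kept from $\mathcal P_1\cup\dots\cup\mathcal P_j$, so (1) gives $c^i(F_j)\le\sum_{l\le j}m_l\,q\,a_l$. Therefore
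$$\sum_j\frac{c^i(F_j)}{a_j}\le q\sum_l m_l\sum_{j\ge l}q^{\,l-j}\le\frac{q^2}{q-1}(n-1).$$
This holds for both values of $i$, and summing $(*)$ over $j$ yields (2). □

*Proof (of Theorem 2).* Apply Lemma 3 with $\mathcal P=\mathcal S$ and $q=\frac43$, so that $\sum_jn_j\le\frac{64}3(n-1)$. Let $G_j$ be the graph on $n_j$ nodes obtained by shrinking each atom of $\mathcal P_j$ to a node. Every cut of $G_j$ is a cut of $G$ with the same costs, and the members of $\mathcal P_j$ are distinct cuts of $G_j$.

If $X_j$ is optimal in $G$ for $\mu\in(0,1)$, then it is also optimal in $G_j$. By (1), every $Y\in\mathcal P_j$ has $c_\mu(Y)<\frac43c_\mu(X_j)$. Lemma 2, applied to $G_j$, now gives
$$|\mathcal S|\le\sum_j\binom{n_j}2\le\frac{n-1}2\sum_jn_j\le\frac{32}3(n-1)^2. \qquad\square$$

The bound on $|\mathcal S|$ is tight up to a constant factor, since a cycle with unit costs in both criteria has $\binom n2$ supported cuts. We do not know whether the number of segments of $f$ can be quadratic.

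### 3.2 Non-dominated Points

Here we use one further result, due to Karger [9]: for fixed $\alpha\ge1$, an $n$-node graph with nonnegative edge costs and minimum cut cost $\lambda>0$ has $O(n^{\lfloor2\alpha\rfloor})$ cuts of cost at most $\alpha\lambda$.

**Corollary 1** *For any two nonnegative cost functions, there are $O(n^4)$ positive Pareto optimal cuts, and hence $O(n^4)$ non-dominated points.*

*Proof.* Apply Lemma 3 to all positive Pareto optimal cuts with $q=\frac65$, and define $w_j$ and $G_j$ as above. Every cut of $G_j$ has $w_j$-cost at least $1$, and by (1) every member of $\mathcal P_j$ has $w_j$-cost less than $\frac{12}5$. Karger's bound with $\alpha=\frac{12}5$ gives $|\mathcal P_j|=O(n_j^4)$, and $\sum_jn_j^4\le n^3\sum_jn_j=O(n^4)$. The Pareto optimal cuts that are not positive contribute at most two more points. □
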